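# Spectrally Guided Divide-and-Conquer and the Computational Limits of Sparse Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse factor regression writes a coefficient matrix as a sum of $r$ unit-rank layers, each involving about $s$ predictors. Deflation promises to learn such a matrix layer by layer, from fewer observations than there are relevant predictors, provided that the singular values are separated. We determine what this separation is worth. To every spectrum and every layer we attach an effective multiplicity $m_k(n)$. With $q$ responses, we show that the $k$th layer can be learned in polynomial time once $n$ exceeds $q+s\sqrt{m_k(n)}$, up to logarithmic factors in $n$. The other layers need not be sparse. The threshold is matched, layer by layer, by a reduction from planted biclique when the signal-to-noise ratio is bounded, and by a low-degree lower bound at every noise level. With unlimited computation, about $q+s$ observations suffice whatever the spectrum. For evenly spaced singular values of comparable size, the polynomial-time threshold is $q+s+(rs)^{2/3}$. No spacing within a bounded range does better for most layers, so no eigengap assumption closes the computational gap.

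## 1 Introduction

A sparse singular value decomposition describes how many responses depend on many predictors through a list of pathways, or layers, each of which uses few predictors. It is a standard tool in multivariate regression, biclustering and genetic association studies (Chen, Chan and Stenseth, 2012; Uematsu et al., 2019). In a large network the layers can be numerous. The model is then sparse layer by layer, yet far from sparse as a whole.

With $r$ layers of $s$ predictors each, up to $rs$ predictors are relevant. The standard guarantees for joint estimation require a sample size above this number (Obozinski, Wainwright and Jordan, 2011; Bunea, She and Wegkamp, 2012; Ma, Ma and Sun, 2020). Deflation seeks to avoid that cost by fitting one layer at a time (Mishra, Dey and Chen, 2017; Zheng et al., 2020).

Chen, Dong, Xu and Zheng (2020) gave deflation a high-dimensional theory. They showed that sequential pursuit needs design conditions only at the sparsity of a single layer, and suggested that it can therefore recover networks beyond the reach of joint methods. Their bounds require gaps between the singular values, grow exponentially with the layer index, and take the latent factors to be exactly uncorrelated in the sample. They apply to global minimizers of nonconvex problems, or to local minimizers that satisfy further conditions. This leaves a basic question open. Given the singular values, how many observations does an efficient method need to learn the $k$th layer?

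Two other lines of work bear on the question. Planted clique reductions have identified computational barriers for a single sparse component (Berthet and Rigollet, 2013; Ma and Wu, 2015; Gao, Ma and Zhou, 2017; Brennan and Bresler, 2020). Separately, random matrix theory shows that a population eigenvector with close neighbors spreads over a window of sample eigenvectors (Ledoit and Péché, 2011; see von Soosten and Warzel, 2019, and Benigni, 2020, for Wigner noise).

In this paper we show that the length of that window determines the computational threshold, for an arbitrary spectrum. The most informative case has singular values that are evenly spaced and comparable to the noise level. Ignoring logarithms, the sample sizes are then as follows.

| Method | Sample size | If $q=r=s$ |
|---|---|---|
| Guarantees based on the joint support | at least $rs$ | $s^2$ |
| Extracting one response direction by PCA | at least $r^2$ | $s^2$ |
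| Polynomial-time threshold (Theorems 1–3) | $q+s+(rs)^{2/3}$ | $s^{4/3}$ |
| Unlimited computation (Theorem 1) | $q+s$ | $s$ |

The algorithm deflates whole spectral windows at a time. It uses the penalty of Bach, Mairal and Ponce (2008) and, like covariance sketching (Dasarathy et al., 2015), exploits sparsity at the level of Gram matrices. A halving argument yields a guarantee for each individual layer. The reduction rests on an exact symmetry: reflecting the true right singular vectors along any set of sample eigenvectors leaves the likelihood of the responses unchanged. We store a planted biclique in the choice of reflections.

Section 2 gives the framework and the main results, Section 3 describes the algorithm, and Section 4 discusses limitations. The proofs are in the Supplementary Materials.

## 2 A Statistical Framework for Layerwise Learning

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The Euclidean projector onto a subspace $\mathcal T$ is $P_{\mathcal T}$. We put $\|u\|_\Gamma^2=u^\top\Gamma u$ and $L=\log(npq)$. Unnumbered constants $c,K>0$ may change from line to line, and depend only on the constants in the stated assumptions. Algorithms use real arithmetic and can sample Gaussian variables.

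### 2.1 Sparse Factor Regression

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, forming the rows of $X$ and $Y$, where

$$y=C^{*\top}x+e,\qquad C^*=\sum_{k=1}^r d_ku_kv_k^\top,\qquad u_k^\top\Gamma u_l=v_k^\top v_l=1\{k=l\}.$$

Here $\Gamma=\operatorname{cov}(x)$ and $d_1\ge\dots\ge d_r>0$. This is the population model of Chen et al. (2020), except that the $v_k$ need not be sparse.

We measure the error in layer $k$ by $\|(\widehat C-C^*)v_k\|_\Gamma$. Since $C^*v_k=d_ku_k$, the zero estimator has error $d_k$. A much smaller error means that the $k$th latent response is predicted almost optimally and that $u_k$ lies close to the column space of $\widehat C$. This loss remains meaningful when neighboring layers share a support and cannot be told apart.

### 2.2 Technical Conditions

**Condition 1.** The vectors $x\sim N(0,\Gamma)$ and $e\sim N(0,\sigma^2I_q)$ are independent. The eigenvalues of the unknown matrix $\Gamma$ lie in $[\kappa^{-1},\kappa]$.

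**Condition 2.** For each $k$, $\|u_k\|_1^2\le s_k\|u_k\|^2$.

Condition 2 holds if $u_k$ has at most $s_k$ nonzero entries. It allows $s_k=p$, and the supports may overlap arbitrarily.

Set $d_k=0$ for $r<k\le q$ and complete the $v_k$ to an orthogonal matrix $V$. Then

$$\operatorname{cov}(y)=V\Lambda V^\top,\qquad \Lambda=\operatorname{diag}(\lambda_k),\qquad \lambda_k=d_k^2+\sigma^2.$$

We assume $\lambda_q>0$; when $\sigma=0$, one restricts the responses to their span. Put $\rho_k=d_k/\sqrt{\lambda_k}$.

For the reduction, consider a bipartite graph with $a_1$ left groups of size $g_1$ and $a_2$ right groups of size $g_2$. Under the null, the edges are independent fair coins. Under the alternative, one vertex is chosen uniformly from each group, and all edges between chosen left and right vertices are added.

**Hypothesis (partite planted biclique).** If $a_1=o(g_1)$, $a_2=o(g_2)$, and the two sides have polynomially related sizes, then the two error probabilities of any polynomial-time test sum to at least $1-o(1)$.

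This is the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020), with both sides partitioned rather than one. Tests may use advice of polynomial length. Only Theorem 2 relies on the hypothesis.

### 2.3 Effective Multiplicity

Call an interval $J=\{i,\dots,j\}\subset[q]$ *unresolved at level $N$* if

$$N\log^2(\lambda_i/\lambda_j)\le|J|.$$

In words, its eigenvalues differ by less than the sampling error of a $|J|$-dimensional covariance matrix based on $N$ observations.

The *effective multiplicity* $m_k(N)$ is the largest size of an unresolved interval containing $k$. It is at least one and is nonincreasing in $N$. The *critical sample size* of layer $k$ is

$$n_k^*=\inf\bigl\{N\ge q:\ s_k\sqrt{m_k(N)}\le N\bigr\}.$$

### 2.4 Main Results

**Theorem 1 (Learning above the critical sample size).** *Assume Conditions 1 and 2. Let $\epsilon\in(0,1)$ and $N=n\epsilon^{18}/(K_2L^7)$, where $K_2$ is a large constant depending on $\kappa$. The algorithm of Section 3 runs in polynomial time and, with probability at least $1-1/n$, satisfies*

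$$\|(\widehat C-C^*)v_k\|_\Gamma\le\epsilon\sqrt{d_k^2+\sigma^2}\qquad\text{for every }k\text{ with }n_k^*<N.$$

*A variant with unrestricted running time satisfies the same bound for every $k$ with $\max(q,s_k)\le N$.*

The algorithm needs only $\epsilon$ and $\kappa$. It does not know the rank, the sparsity levels, the spectrum or the noise level. Hard or dense layers do not spoil the guarantee for the others, and no error accumulates with $k$.

For the lower bounds we use a *random ensemble* with a prescribed spectrum. Divide the predictors into $r$ blocks, each made of $s$ groups of size $g_1=\lfloor p/(rs)\rfloor$. Leftover predictors are irrelevant. Choose one predictor uniformly from each group. Let $\xi_k$ be the unit vector equal to $s^{-1/2}$ on the chosen predictors of block $k$, and let $V$ be Haar distributed. We take $u_k$ proportional to $\xi_k$, so that $s_k=s$.

**Theorem 2 (Hardness below the critical sample size).** *Assume the planted biclique hypothesis. Take any sequence of spectra with $\sigma=1$ and $d_1=O(1)$, and consider the random ensemble with*

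$$\Gamma=I+\sum_kd_k^2\xi_k\xi_k^\top,\qquad u_k=\xi_k/\sqrt{\lambda_k}.$$

*Suppose that $p/(rs)^2\to\infty$ and $n\ge\max(q,sp^{c_0})$ for a fixed $c_0>0$. Let $\mathcal H=\{k\le r:n_k^*\ge nL^4\}$. If a polynomial-time algorithm returns a subspace $\mathcal T\subset\mathbb R^p$ of dimension at most $n$, then*

$$\max_{k\in\mathcal H}\|P_{\mathcal T}\xi_k\|\to0\quad\text{in probability}.$$

*In particular, every polynomial-time estimator has $\|(\widehat C-C^*)v_k\|_\Gamma\ge(1-o_P(1))d_k$, uniformly over $k\in\mathcal H$.*

This ensemble satisfies Conditions 1 and 2 with $\kappa=1+d_1^2$. Thus, for layers with $d_k\asymp\sigma$, the two theorems place the transition at $n_k^*$ up to logarithmic factors. Below it, no efficient method improves on the zero estimator for even one hard layer. Taking $\mathcal T$ to be a coordinate subspace rules out variable screening as well.

The next result is unconditional, and covers identity designs and noiseless data. Let $\Gamma=I$ and $u_k=\xi_k$, and fix an unresolved interval $J$. Revealing the span of $\{v_k:k\in J\}$ splits the data into two independent parts. It therefore suffices to treat the part in which $J$ is the whole spectrum. Below, $K_0$ is a large absolute constant.

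**Theorem 3 (Low-degree lower bound).** *Consider the random ensemble with $\Gamma=I$, any $\sigma\ge0$, $g_1\ge rs$ and $4\le q=m\le n$. Suppose that $[q]$ is unresolved at level $K_0n$. Let $\mathbb P$ be the law of $(X,Y)$ and $\mathbb Q$ the product of its two marginals. If $Dn\le cs\sqrt m$, then for all $Y$ outside a set of probability $2e^{-m/2}$, every polynomial $f(X)$ of degree at most $D$ satisfies*

$$\bigl(\mathbb E_{\mathbb P}[f\mid Y]-\mathbb E_{\mathbb Q}[f\mid Y]\bigr)^2\le\frac{rs}{g_1}\operatorname{Var}_{\mathbb Q}(f\mid Y).$$

*The coefficients of $f$ may depend arbitrarily on $Y$.*

When $p\gg(rs)^2$, such statistics cannot even separate the model from one in which the predictors are useless. See Kunisky, Wein and Bandeira (2019) for the interpretation of bounds of this kind.

**Corollary 4 (The value of an eigengap).** *Let $s_k=s$ for all $k$.*

*(a) If $d_1\asymp d_r\asymp\sigma$ and $(d_k-d_{k+1})/\sigma\asymp\delta$ for all $k<r$, then*

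$$n_k^*\asymp q+s+\min\{s\sqrt r,\ (s/\delta)^{2/3}\}.$$

*For evenly spaced singular values, $\delta\asymp1/r$, this is of order $q+s+(rs)^{2/3}$.*

*(b) For every spectrum with $d_1=O(\sigma)$, at least half of the layers have $n_k^*\ge c(rs)^{2/3}$.*

*(c) If $q=r$ and $\lambda_k=k^{-a}$ for a fixed $a>0$, then $n_k^*\asymp q+s+(ks)^{2/3}$.*

By part (b), a polynomial computational gap persists under every eigengap assumption, for example when $q=r=s$. In part (c), once $n$ exceeds $q+s$, about $\min(r,n^{3/2}/s)$ layers are efficiently learnable. By comparison, only about $\sqrt n$ layers are individually resolved, and only $n/s$ disjoint layers fit in a support of size $n$.

## 3 Divide-and-Conquer through Spectral Windows

When $V$ is Haar distributed, Lemma 4 below implies that any unit vector computed from $Y$ has mean squared overlap $O(1/m_k(K_0n))$ with $v_k$. The responses alone therefore cannot reduce the task to unit-rank problems. They can reduce it to problems of dimension about $m_k$, and this is the division we use.

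For a large constant $K_1$ depending on $\kappa$, set

$$\theta=\frac{\epsilon^4}{K_1L},\qquad R=\lceil K_1L/\epsilon^2\rceil,\qquad T=\lceil3L\rceil,\qquad\gamma=\frac1{8T}.$$

Split the sample into $R(T+1)+2$ batches of equal size $b$. For $M\succeq0$, let $A(M)=I-(I+M)^{-1}$.

**(I) Division.** Compute the sample covariance $\widehat V\widehat\Lambda\widehat V^\top$ of $y$ from the first batch, with eigenvalues in decreasing order. Replace $y$ by $\tilde y=\widehat\Lambda^{-1/2}\widehat V^\top y$. The *windows* are the nonempty sets

$$\{i2^l+1,\dots,(i+2)2^l\}\cap[q],\qquad i\ge0,\quad 0\le l\le\lceil\log_2q\rceil.$$

Every interval lies in a window at most four times as long, and the window sizes sum to $O(qL)$. Give window $J$ the penalty

$$h(M)=\theta\Bigl(\operatorname{tr}M+\frac{\sqrt{|J|}}{NL}\|M\|_1\Bigr).$$

**(II) Deflation.** Start from $\mathcal S_0=\{0\}\subset\mathbb R^p$. In round $t=0,\dots,R$, regress $\tilde y$ on $x$ by least squares on a new batch, with the coefficient columns restricted to $\mathcal S_t$. Call the result $\widehat B_t$, and let $\zeta=\tilde y-\widehat B_t^\top x$.

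If $t=R$, return $\widehat C=\widehat B_R\widehat\Lambda^{1/2}\widehat V^\top$. Otherwise run step (III) on all windows in parallel, using the same $T$ new batches. Add the resulting subspaces to $\mathcal S_t$ to form $\mathcal S_{t+1}$.

**(III) Extraction from window $J$.** Start from $\mathcal R_0=\{0\}$. For $j=0,\dots,T-1$, let $\widehat H_j$ be the average of $x\zeta_J^\top$ over a new batch, and compute

$$
\begin{aligned}
\widehat G_j&=\widehat H_j\bigl(I+\widehat H_j^\top P_{\mathcal R_j}\widehat H_j/(\gamma\theta)\bigr)^{-1}\widehat H_j^\top,\\
M_j&\in\arg\max_{M\succeq0}\ \langle\widehat G_j,A(M)\rangle-\nu_jh(M),\qquad \nu_j=1+(8j+5)\gamma,\\
\mathcal R_{j+1}&=\mathcal R_j+\operatorname{col}\bigl(A(M_j)\widehat H_j\bigr).
\end{aligned}
$$

Output $\mathcal R_T$.

Each maximization is a semidefinite program, by a Schur complement. We write the proofs for exact maximizers; an additive error of $\theta/4$ in the objective is harmless.

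## 4 Discussion

The spectrum of a sparse factor model places no statistical restriction on which layers can be learned, but it decides which of them can be learned efficiently. The relevant quantity is the effective multiplicity, which interpolates between resolved and tied singular values.

Several limitations remain. Hardness for all polynomial-time algorithms is conditional, and is proved for bounded signal-to-noise ratios and $p\gg(rs)^2$. We locate the sample size at which a layer becomes learnable, not the optimal error rate beyond that point, and the powers of $L$ and $\epsilon$ are not optimized. Very sparse right singular vectors carry additional information and can lower the threshold. Finally, it would be useful to know whether a stagewise procedure can replace the semidefinite programs.

---

# Supplementary Materials

We use the Bernstein, Hanson–Wright and Chevet inequalities and Gaussian concentration in their standard forms (Vershynin, 2018). We also use the fact that the singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

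## A Proof of the Upper Bound

Define $w_k=\widehat\Lambda^{1/2}\widehat V^\top v_k/\sqrt{\lambda_k}$, so that $w_k^\top\tilde y=v_k^\top y/\sqrt{\lambda_k}$. Three lemmas precede the proof of the theorem.

### A.1 Lemma 1 and its proof

**Lemma 1 (Localization).** *Let $\alpha$ be smaller than an absolute constant, and suppose $q/\alpha^2\le N\le\alpha^2b/L$. With probability at least $1-n^{-2}$, for every $k$ there is an interval $J$ such that*

$$|J|\le KL\,m_k(N),\qquad\|w_{k,J^c}\|^2\le K\alpha.$$

*Proof.* Fix $k$ and rescale so that $\lambda_k=1$. Put $m=m_k(N)$ and $\eta=\sqrt{m/N}$. Then $\eta\le\alpha$ and $b\eta^2\ge L/\alpha^2$.

*Step 1: counting population eigenvalues.* For $\omega\ge\eta$, the interval $\{l:|\log\lambda_l|\le\omega\}$ has at most $4N\omega^2$ elements. Otherwise it would be unresolved and longer than $m$. We claim that

$$\sum_l\frac{\lambda_l}{(1-\lambda_l)^2+\lambda_l^2\eta^2}\le KNL.\tag{1}$$

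The indices with $|\log\lambda_l|\le\eta$ contribute at most $4eN$. Since $(1-\lambda)^2/\lambda\ge\log^2\lambda$, those with $2^i\eta<|\log\lambda_l|\le2^{i+1}\eta$ contribute at most $\min(16N,4^{-i}qN)$. Summing over $i\ge0$ gives (1).

*Step 2: resolvent identities.* Let $Y_0$ be the first batch of responses. The vectors $g_l=Y_0v_l/\sqrt{\lambda_l}$ are independent $N(0,I_b)$. Put $Q=Y_0Y_0^\top/b$ and $Q_l=Q-\lambda_lg_lg_l^\top/b$. For $z=\tau+\mathrm i\eta$ with $\tau\in[1/4,4]$, define

$$f=\tfrac1b\operatorname{tr}(z-Q)^{-1},\qquad f_l=\tfrac1bg_l^\top(z-Q_l)^{-1}g_l,\qquad t=-\operatorname{Im}f.$$

The spectral decomposition and the Sherman–Morrison formula give

$$zf=1+\frac1b\sum_j\frac{\hat\lambda_j}{z-\hat\lambda_j},\qquad \sum_j\frac{w_{lj}^2}{z-\hat\lambda_j}=\frac{f_l}{1-\lambda_lf_l}.\tag{2}$$

At least half of the eigenvalues of $Q$ vanish, so $t\ge\eta/34$.

By interlacing, the traces of $(z-Q)^{-1}$ and $(z-Q_l)^{-1}$ differ by at most $K/\eta$. Taking imaginary parts gives $\|(z-Q_l)^{-1}\|_F^2\le bt/\eta+K/\eta^2$. The Hanson–Wright inequality, conditionally on $Q_l$, then yields

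$$|f_l-f|\le K\sqrt{\frac{Lt}{b\eta}}+\frac{KL}{b\eta}\le K\alpha t.\tag{3}$$

With probability at least $1-n^{-2}$, this holds for all $k,l$ and all $\tau$ on a grid of mesh $n^{-2}$, and also $\|g_l\|^2/b\le1+K\alpha$ for all $l$. The functions involved are $Kn$-Lipschitz in $\tau$, while $\alpha t\ge cn^{-1/2}$. Hence (3) extends to all $\tau\in[1/4,4]$.

*Step 3: locating the window.* The zero eigenvalues of $Q$ contribute at least $3/2$ to $\operatorname{Re}f$ on $[1/4,1/2]$, and at most $1/2$ on $[2,4]$. The contribution of the other $q$ eigenvalues, integrated over either interval, has absolute value at most

$$(q/b)\log(1+4/\eta)\le K\alpha^4.$$

So $\operatorname{Re}f=1$ for some $\tau\in[1/4,4]$. Fix this $\tau$, for which $f=1-\mathrm it$.

By (3), $\lambda_l|f_l-f|\le K\alpha|1-\lambda_lf|$. The imaginary part of the second identity in (2) therefore reads

$$\sum_j\frac{\eta\,w_{lj}^2}{|z-\hat\lambda_j|^2}=\frac{(1+O(\alpha))\,t}{(1-\lambda_l)^2+\lambda_l^2t^2}.\tag{4}$$

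Let $\beta=b^{-1}\sum_j\hat\lambda_j/|z-\hat\lambda_j|^2$. Multiply (4) by $\lambda_l$ and sum over $l$. Using $\sum_l\lambda_lw_{lj}^2=\hat\lambda_j$ and (1), we get $\beta\le K(t/\eta)NL/b$.

The imaginary part of the first identity in (2) is $\tau t=\eta(1+\beta)$. As $NL/b\le\alpha^2$, it follows that

$$t\le8\eta,\qquad\beta\le KNL/b\le K\alpha^2.$$

Now take the real part of the same identity. Terms with $\hat\lambda_j>8$ have modulus at most $2$, and we apply Cauchy–Schwarz to the rest. This gives

$$|\tau+\eta t-1|\le2q/b+\sqrt{8q\beta/b}.$$

Hence $\tau=1+O(\alpha^2)$ and $t=\eta(1+O(\alpha^2))$.

*Step 4: conclusion.* Equation (4) with $l=k$ gives

$$\sum_jw_{kj}^2\frac{\eta^2}{|z-\hat\lambda_j|^2}\ge1-K\alpha,$$

whereas $\|w_k\|^2=\|g_k\|^2/b\le1+K\alpha$. Let $J=\{j:|\hat\lambda_j-\tau|\le\eta\}$. The fraction in the last display is at most $1$ on $J$ and at most $1/2$ off $J$. Therefore $\|w_{k,J^c}\|^2\le K\alpha$.

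Each $j\in J$ contributes at least $1/(4\eta^2)$ to $b\beta$, so $|J|\le KNL\eta^2=KLm$. ∎

### A.2 Lemma 2 and its proof

**Lemma 2 (Noise in a window).** *Let $\zeta\in\mathbb R^m$ be centered and jointly Gaussian with $x$, with $\operatorname{cov}(\zeta)\preceq3I$. Let $\Delta$ be the average of $x\zeta^\top-\mathbb Ex\zeta^\top$ over $b\ge KmL$ independent copies, and let $\mathcal R$ be a fixed subspace. With probability at least $1-n^{-4}$, for all $M\succeq0$ and all $u$,*

$$
\begin{aligned}
\langle\Delta\Delta^\top,M\rangle&\le KL\,(m\operatorname{tr}M+\sqrt m\|M\|_1)/b,\\
\|\Delta^\top u\|^2&\le KL\,(m\|u\|^2+\|u\|_1^2)/b,\\
\|P_{\mathcal R}\Delta\|^2&\le K(mL+\dim\mathcal R)/b.
\end{aligned}
$$

*Proof.* Write $\zeta=S\omega$ and $x=F\omega+x'$, where $\omega\sim N(0,I_m)$ and $x'\sim N(0,\Gamma')$ are independent. Here $\|S\|^2\le3$ and $FF^\top+\Gamma'=\Gamma$. If $\widehat I$ is the sample second moment of $\omega$, then

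$$\Delta=\{F(\widehat I-I)+b^{-1/2}G\widehat I^{1/2}\}S^\top,$$

where $G$ has $m$ independent $N(0,\Gamma')$ columns. Each of the following bounds fails with probability at most $n^{-5}$.

First, $\|\widehat I-I\|^2\le KmL/b\le1$, so that

$$\Delta\Delta^\top\preceq K(mL\,I+GG^\top)/b.$$

By Bernstein's inequality, all entries of $GG^\top-m\Gamma'$ are at most $KL\sqrt m$ in absolute value. This gives the first claim.

Chevet's inequality and Gaussian concentration bound $\|G^\top u\|$ by $K\sqrt L$, uniformly over $\{u:\sqrt m\|u\|+\|u\|_1\le1\}$. This gives the second claim.

The third follows from $\|P_{\mathcal R}G\|^2\le K(\dim\mathcal R+m+L)$. ∎

### A.3 Lemma 3 and its proof

This lemma is deterministic. In step (III), allow $h$ to be any subadditive function with $h(0)=0$ and $h(M)\ge\theta\operatorname{tr}M$.

**Lemma 3 (Extraction).** *Let $\widehat H_j=H+\Delta_j$, where $\|H\|_F^2\le n\theta/2$. Suppose that for all $j$ and all $M\succeq0$,*

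$$\langle\Delta_j\Delta_j^\top,M\rangle\le\gamma^2h(M)/3,\qquad\|P_{\mathcal R_j}\Delta_j\|^2\le\gamma^3\theta/64.\tag{5}$$

*Then for every unit vector $u$ with $h(uu^\top)\le2\theta$, there is $a\in\mathcal R_T$ such that*

$$\|H^\top(u-a)\|^2\le10\theta,\qquad\|a\|^2\le80T.$$

*Proof.* Define $G_j$ as $\widehat G_j$, with $H$ in place of $\widehat H_j$. The ridge regression formula gives, for any matrix $D$ with $p$ rows,

$$\langle G_j,DD^\top\rangle=\min_{\operatorname{col}(W)\subset\mathcal R_j}\ \|H^\top(D-W)\|_F^2+\gamma\theta\|W\|_F^2,\tag{6}$$

and likewise for $\widehat G_j$. In particular $G_{j+1}\preceq G_j$. The map $A$ is operator monotone, with $0\preceq A(M)\preceq M$ and $A(M)\preceq I$. Put

$$\psi_j(M)=\langle G_j,A(M)\rangle,\qquad\hat\psi_j(M)=\langle\widehat G_j,A(M)\rangle,\qquad\Phi_j(\mu)=\sup_{M\succeq0}\{\psi_j(M)-\mu h(M)\}.$$

The function $\Phi_j(\mu)$ is nonnegative and nonincreasing in both $j$ and $\mu$. With $\mu_j=1+8j\gamma$, we show that $\Phi_j(\mu_j)$ decreases geometrically.

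*Step 1: $M_j$ captures a fixed share of the available gain.* Inserting the minimizer of (6) into its empirical version gives

$$\langle\widehat G_j,DD^\top\rangle^{1/2}\le(1+\gamma/8)\langle G_j,DD^\top\rangle^{1/2}+\|\Delta_j^\top D\|_F.$$

The same holds with $G_j$ and $\widehat G_j$ exchanged. Take $D=A(M)^{1/2}$, square, and use (5) to obtain

$$\hat\psi_j\le(1+\gamma)\psi_j+\gamma h,\qquad\psi_j\le(1+\gamma)\hat\psi_j+\gamma h.$$

Since $\nu_j=\mu_j+5\gamma\le2$, these inequalities imply

$$
\begin{aligned}
\Phi_j(\mu_{j+1})&\le(1+\gamma)\{\hat\psi_j(M_j)-\nu_jh(M_j)\}\\
&\le(1+\gamma)^2\{\psi_j(M_j)-(\mu_j+2\gamma)h(M_j)\}.
\end{aligned}\tag{7}
$$

*Step 2: the update removes that gain.* Let $D=A(M_j)^{1/2}$, and let $P$ project onto $\operatorname{col}(D\widehat H_j)$. The columns of $W=DP$ lie in $\mathcal R_{j+1}$, and $\widehat H_j^\top(D-W)=0$. By (5) and (6),

$$\psi_{j+1}(M_j)\le\|\Delta_j^\top D\|_F^2+\gamma\theta\operatorname{tr}M_j\le2\gamma h(M_j).\tag{8}$$

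*Step 3: contraction.* Write $G_j=(G_j-G_{j+1})+G_{j+1}$, and apply the monotonicity of $A$ to each part. For every $M\succeq0$,

$$\psi_j(M_j+M)\ge\psi_j(M_j)-\psi_{j+1}(M_j)+\psi_{j+1}(M).$$

Subtract $\mu_jh(M_j+M)$, use subadditivity, and take the supremum over $M$. By (7) and (8),

$$\Phi_j(\mu_j)\ge\tfrac12\Phi_j(\mu_{j+1})+\Phi_{j+1}(\mu_j)\ge\tfrac32\Phi_{j+1}(\mu_{j+1}).$$

Therefore $\Phi_T(2)\le(2/3)^T\|H\|_F^2\le\theta$. Taking $M=uu^\top$, for which $A(M)=uu^\top/2$, gives $u^\top G_Tu\le10\theta$. The minimizer in (6) is the required $a$. ∎

### A.4 Proof of Theorem 1

We may assume $N\ge q$, since otherwise there is nothing to prove. We choose $K_1$ first and then $K_2$. For $K_2$ large, $L$ exceeds any given constant and

$$b\ge\max\{NL/\theta^4,\ KNL^4/\theta,\ KRqL^2/\theta\}.\tag{9}$$

*The good event.* Apply Lemma 1 with $\alpha=\theta$ at level $N/\theta^2$. For each $k$ with $n_k^*<N$, it provides a window $J$ such that

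$$\|w_{k,J^c}\|^2\le K\theta,\qquad|J|\le KLm_k(N)\le L^2m_k(N).$$

Then $s_k\sqrt{|J|}\le NL$. So the unit vector $u=u_k/\|u_k\|$ satisfies $h(uu^\top)\le2\theta$ in this window. Standard covariance bounds also give $\operatorname{cov}(\tilde y)\preceq2I$ and $\|w_k\|^2\le2$.

The coefficient matrix of $\tilde y$ is $B=C^*\widehat V\widehat\Lambda^{-1/2}$, and $Bw_k=\rho_ku_k$. Let $\Pi_t$ be the $\Gamma$-orthogonal projector onto $\mathcal S_t$. We have $\dim\mathcal S_t\le KRqL^2$. The population residual is independent of the regressors and has covariance at most $2I$. Hence least squares on a new batch gives

$$\|\Gamma^{1/2}(\widehat B_t-\Pi_tB)\|^2\le K(\dim\mathcal S_t+q+L)/b\le\theta.\tag{10}$$

Consequently $\operatorname{cov}(\zeta)\preceq3I$ and $\|\Gamma^{1/2}(B-\widehat B_t)\|^2\le3$.

Let $H=\mathbb Ex\zeta_J^\top$, which consists of the columns of $\Gamma(B-\widehat B_t)$ indexed by $J$. It satisfies $\|H\|_F^2\le3\kappa q\le n\theta/2$. Lemma 2, applied conditionally on the earlier batches, and (9) give (5).

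There are $O(n^2)$ pairs of a window and a batch. Thus all these bounds hold together with probability at least $1-1/n$.

*Progress on each layer.* Put $u^\perp=(I-\Pi_t)u_k$ and $\varrho_t=\|u^\perp\|_\Gamma^2$, which is nonincreasing in $t$. By (10) and localization,

$$Hw_{k,J}=\Gamma(\rho_ku^\perp+e'),\qquad\|e'\|_\Gamma\le K\sqrt\theta.$$

Lemma 3 supplies $a\in\mathcal S_{t+1}$ with $\|H^\top(u_k-a)\|\le K\sqrt\theta$ and $\|a\|_\Gamma\le K\sqrt L$. Taking the inner product of the last display with $u_k-a$ gives

$$\rho_k\,|\varrho_t-a^\top\Gamma u^\perp|\le K\sqrt{\theta L}\le\epsilon^2/8,$$

where the last step holds for $K_1$ large.

As long as $\rho_k^2\varrho_t>\epsilon^2/4$, we have $\rho_k\varrho_t>\epsilon^2/4$, and so $a^\top\Gamma u^\perp\ge\varrho_t/2$. Subtracting the best multiple of $a$ from $u^\perp$ yields

$$\varrho_{t+1}\le\varrho_t-\varrho_t^2/(KL).$$

Thus $1/\varrho_t$ increases by at least $1/(KL)$ in each such round. By the choice of $R$, we get $\rho_k^2\varrho_R\le\epsilon^2/4$. Finally,

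$$\frac{\|(\widehat C-C^*)v_k\|_\Gamma}{\sqrt{\lambda_k}}=\|(\widehat B_R-B)w_k\|_\Gamma\le\rho_k\sqrt{\varrho_R}+\sqrt{2\theta}\le\epsilon.$$

*Unrestricted computation.* Use the single window $J=[q]$ and the penalty

$$h(M)=\theta\min\Bigl\{\sum_i\bigl(\|a_i\|^2+\|a_i\|_1^2/N\bigr):\ M=\sum_ia_ia_i^\top\Bigr\}.$$

This function is subadditive, and the second bound of Lemma 2 gives the first condition in (5). Also $h(uu^\top)\le2\theta$ for $u=u_k/\|u_k\|$ whenever $s_k\le N$. The rest of the proof is unchanged. ∎

## B Proofs of the Lower Bounds

### B.1 Lemma 4 and its proof

**Lemma 4 (Delocalization).** *Let $4\le m\le n$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ be unresolved at level $K_0n$. Let $V$ be Haar distributed on $O(m)$, and given $V$, let $Y$ have $n$ independent $N(0,V\Lambda V^\top)$ rows. With probability at least $1-2e^{-m/2}$, we have $\|Y\|^2\le Kn\lambda_m$ and*

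$$\mathbb E\bigl[e^{\langle F,V\rangle}\mid Y\bigr]\le\exp(8\|F\|_F^2/m)\qquad\text{for all }F\in\mathbb R^{m\times m}.$$

*Proof.* Rescale so that $\lambda_m=1$. Then $\|\Lambda^{-1}-I\|\le\sqrt{m/(K_0n)}$. With the stated probability, $S=Y^\top Y/n$ satisfies $\|S-I\|\le K\sqrt{m/n}$, where $K$ does not depend on $K_0\ge1$.

The posterior density of $V$ with respect to Haar measure is proportional to $e^{-\phi(V)}$, where

$$\phi(V)=\tfrac n2\operatorname{tr}\{(S-I)V(\Lambda^{-1}-I)V^\top\}.$$

Along a geodesic $Ve^{t\Omega}$, with $\Omega$ skew-symmetric, the second derivative of $\phi$ has absolute value at most

$$2n\|S-I\|\,\|\Lambda^{-1}-I\|\,\|\Omega\|_F^2\le2KmK_0^{-1/2}\|\Omega\|_F^2.$$

Each component of $O(m)$ has Ricci curvature $(m-2)/4\ge m/8$ in the Frobenius metric. For $K_0$ large, therefore, $\operatorname{Ric}+\nabla^2\phi\succeq m/16$.

The Bakry–Émery criterion and the Herbst argument state that a lower bound $\varkappa$ on this tensor implies $\mathbb Ee^{f-\mathbb Ef}\le\exp\{\operatorname{Lip}(f)^2/(2\varkappa)\}$ (Anderson, Guionnet and Zeitouni, 2010, Sections 2.3 and 4.4). Apply this on each component to $f(V)=\langle F,V\rangle$. Changing the signs of any two columns preserves both $\phi$ and the component, so $f$ has mean zero on each component. ∎

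### B.2 Proof of Theorem 2

Assume that $\mathcal H$ is nonempty, and put $m=(nL^4/(2s))^2$. For $k\in\mathcal H$, the definition of $n_k^*$ gives

$$m_k(K_0n)\ge m_k(nL^4/2)>m.$$

Hence $p^{2c_0}\le m<q\le n$ and $s\ge\sqrt nL^4/2$. In particular $n\le p$ and $L\asymp\log p$.

The set $\mathcal H$ is covered by intervals of size at least $m$ that are unresolved at level $K_0n$. In a minimal subcover, listed from left to right, the odd-numbered intervals are disjoint, and so are the even-numbered ones. It therefore suffices to treat one disjoint family $\mathcal F$. Call a layer *hidden* if it belongs to an interval of $\mathcal F$.

Comparing covariances shows that the ensemble can be written as

$$Y=Z\Lambda^{1/2}V^\top,\qquad X=\sum_{k\le r}d_kz_k\xi_k^\top+G,\tag{11}$$

where $Z=[z_1,\dots,z_q]$ and $G$ are independent standard Gaussian matrices. We generate (11) from a biclique instance. Take $a_1=rs$ and $g_1=\lfloor p/(rs)\rfloor$. Let $g_2$ be the largest power of two not exceeding $\sqrt m$, and let $a_2=\lfloor g_2/L\rfloor$. These parameters satisfy the requirements of the hypothesis.

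*Step 1: passing to Gaussian entries.* We use the Gaussian rejection kernel (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018). For $\mu=c/\sqrt L$, it is a randomized polynomial-time map that sends a fair bit to $N(0,1)$ and the constant bit $1$ to $N(\sqrt2\mu,1)$, each within total variation $O(p^{-3})$.

Apply it to every edge indicator. Then add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. Up to total variation $o(1)$, we obtain two matrices $W,W'$ with independent standard Gaussian noise.

Under the null, both have mean zero. Under the alternative, their row blocks $W_k,W_k'$ have mean $\mu\sqrt s\,\xi_k\pi^\top$. Here $\pi$ is the indicator of the planted right vertices, and $\xi_k$ is restricted to block $k$.

*Step 2: storing $\pi$ in the right singular vectors.* Let $V^0$ be block diagonal, with independent Haar blocks on the intervals of $\mathcal F$ and the identity elsewhere. Draw $Y$ with independent $N(0,V^0\Lambda V^{0\top})$ rows.

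For each $J\in\mathcal F$, split the eigenvectors of $Y_J^\top Y_J$ into $a_2g_2$ classes of size at most $2|J|/(a_2g_2)$. Let $P_{J,i}$ project onto class $i$. Let $\mathsf H$ be block diagonal with $a_2$ copies of a $g_2\times g_2$ Hadamard matrix. Since $\pi$ has exactly one $1$ in each group, $\mathsf H\pi$ is a vector of signs. Thus

$$O_J=\sum_i(\mathsf H\pi)_iP_{J,i}$$

is orthogonal and commutes with $Y_J^\top Y_J$. Define $V^1$ by replacing each block $V^0_J$ with $O_JV^0_J$.

Given $Y$, the blocks $V_J^0$ are independent, and the density of each depends only on $V_J^{0\top}Y_J^\top Y_JV_J^0$. Hence, for every fixed $\pi$, the pair $(V^1,Y)$ has exactly the law of $(V^0,Y)$. In particular, $Z=YV^1\Lambda^{-1/2}$ is standard Gaussian and independent of $V^1$.

The reduction does not know $V^1$. However, for $k\in J$, the column $z_k$ is a known linear function of $\pi$:

$$z_k=F_k\pi,\qquad F_k=\lambda_k^{-1/2}\,Y_J\,[P_{J,1}v_k^0,\dots,P_{J,a_2g_2}v_k^0]\,\mathsf H.$$

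By Lemma 4 and a union bound, with probability $1-o(1)$ every such $v_k^0$ has squared inner product at most $KL/|J|$ with every eigenvector of $Y_J^\top Y_J$. The columns $P_{J,i}v_k^0$ are orthogonal, and on this event have squared norms at most $KL/(a_2g_2)$. Since $\|\mathsf H\|^2=g_2$,

$$\|F_k\|^2\le KnL/a_2.$$

*Step 3: generating the predictors.* For a hidden layer, let $\widetilde F_k=d_kF_k/(\mu\sqrt s)$. On the event above,

$$\|\widetilde F_k\|^2\le\frac{KnL^3}{s\sqrt m}\le\frac KL\le1.$$

If this bound fails, accept the null. Otherwise, with a new standard Gaussian matrix $G_k'$, set block $k$ of $X$ to

$$\widetilde F_kW_k^\top+(I-\widetilde F_k\widetilde F_k^\top)^{1/2}G_k'.$$

Under the alternative, this equals $d_kz_k\xi_k^\top$ plus independent standard Gaussian noise.

For the other layers $z_k$ is known, so we draw $\xi_k$ and generate the block directly from (11). Leftover predictors are pure noise. Finally, rotate the responses by an independent Haar matrix. Under the alternative, the data and the $\xi_k$ now follow the ensemble up to total variation $o(1)$.

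*Step 4: the test.* Run the algorithm on these data. Let $\mathcal T_k$ be the restriction of its output $\mathcal T$ to the coordinates of block $k$. Then $\dim\mathcal T_k\le n$ and $\|P_{\mathcal T_k}\xi_k\|\ge\|P_{\mathcal T}\xi_k\|$. Reject the null if, for some hidden $k$ and some column $\omega$ of $W_k'$,

$$\|P_{\mathcal T_k}\omega\|^2>\dim\mathcal T_k+L^2\sqrt n.$$

The noise in $W'$ is independent of $\mathcal T$. By chi-square tail bounds, the rejection probability under the null is $o(1)$.

Under the alternative, suppose that $\|P_{\mathcal T}\xi_k\|\ge\epsilon$ for some hidden $k$ and a fixed $\epsilon>0$. A planted column then has noncentrality at least

$$\epsilon^2\mu^2s\ge c\epsilon^2L^3\sqrt n,$$

so the test rejects with conditional probability $1-o(1)$. The hypothesis therefore forces this event to have probability $o(1)$, which proves the first claim.

For the second claim, take $\mathcal T=\operatorname{col}(\widehat C)$, which has dimension at most $q\le n$. Since $\Gamma u_k=\sqrt{\lambda_k}\xi_k$ and $\Gamma\succeq I$,

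$$|u_k^\top\Gamma\widehat Cv_k|\le\sqrt{\lambda_k}\,\|P_{\mathcal T}\xi_k\|\,\|\widehat Cv_k\|_\Gamma.$$

Expanding the square gives $\|\widehat Cv_k-d_ku_k\|_\Gamma^2\ge d_k^2(1-\lambda_k\|P_{\mathcal T}\xi_k\|^2)$. ∎

### B.3 Proof of Theorem 3

Fix $Y$ in the event of Lemma 4. Given $Y$, the vectors $\xi_k$ keep their prior law and are independent of $V$. Put $z_k=Yv_k/\sqrt{\lambda_k}$, so that $\|z_k\|^2\le Kn$. Given also $(\xi,V)$, the rows of the blocks of $X$ are independent, and row $i$ of block $k$ has law

$$N(\rho_kz_{ik}\xi_k,\ I-\rho_k^2\xi_k\xi_k^\top).$$

Let $\mathsf h_\alpha$ denote the orthonormal Hermite polynomials. Their generating function shows that the mean of $\mathsf h_\alpha$ under this law is

$$\sqrt{|\alpha|!/\alpha!}\ \xi_k^\alpha\,\rho_k^{|\alpha|}\,\mathsf h_{|\alpha|}(z_{ik}).$$

Take two independent posterior draws $(\xi,V)$ and $(\xi',V')$, and set $a_k=\rho_k^2\langle\xi_k,\xi_k'\rangle$. Then

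$$\sum_{|\alpha|=j}\mathbb E_{\mathbb P}[\mathsf h_\alpha(X)\mid Y]^2=\mathbb E\,[t^j]\Psi(t),\qquad\Psi(t)=\prod_{i,k}\sum_{l\ge0}(ta_k)^l\mathsf h_l(z_{ik})\mathsf h_l(z_{ik}'),$$

where $[t^j]$ extracts a coefficient. By Cauchy–Schwarz, it suffices to bound the sum of these quantities over $1\le j\le D$ by $rs/g_1$.

Let $\ell\sim\operatorname{Bin}(rs,1/g_1)$ count the predictors chosen in both draws. Then $\|a\|\le\ell/s$. If $\ell=0$, then $\Psi=1$. Otherwise consider the circle $|t|=s\sqrt m/(2n\ell)$, on which $|t|\|a\|\le\sqrt m/(2n)\le1/2$. Mehler's formula states that

$$\sum_l\tau^l\mathsf h_l(z)\mathsf h_l(z')=(1-\tau^2)^{-1/2}\exp\Bigl\{\frac{\tau zz'-\tau^2(z^2+z'^2)/2}{1-\tau^2}\Bigr\}.$$

On the circle it gives

$$|\Psi(t)|\le\exp\Bigl\{\operatorname{Re}(t)\sum_ka_k\langle z_k,z_k'\rangle+Kn|t|^2\|a\|^2\Bigr\}.$$

The second term in the exponent is at most $Km/n\le K$. Given $V'$, the first has the form $\langle F,V\rangle$ with $\|F\|_F\le Kn|t|\|a\|\le K\sqrt m$. By Lemma 4, $\mathbb E[|\Psi(t)|\mid\xi,\xi']\le K$.

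Apply Cauchy's estimate, and use $\mathbb E\ell^j\le j^jrs/g_1$, which holds because $rs/g_1\le1$. For $c$ small enough,

$$\sum_{j=1}^D\mathbb E\,[t^j]\Psi\le K\frac{rs}{g_1}\sum_{j=1}^D\Bigl(\frac{2nD}{s\sqrt m}\Bigr)^j\le\frac{rs}{g_1}.\qquad∎$$

## C Proof of Corollary 4

(a) For $N\ge Kq$, any interval containing both an index at most $r$ and an index above $r$ is resolved. An interval of size $m$ inside $[r]$ has logarithmic width of order $(m-1)\delta$. Hence

$$m_k(N)\asymp\min\{r,\ 1+1/(N\delta^2)\}.$$

Solving $N\asymp s\sqrt{m_k(N)}$ gives the formula. For $\delta\asymp1/r$, note that $(rs)^{2/3}\le s\sqrt r$ when $r\le s^2$. When $r>s^2$, both quantities are at most $r\le q$.

(b) Let $N=c(rs)^{2/3}$. We may assume $N>\max(q,s)$, because $n_k^*\ge\max(q,s)$ always holds. Put $m=\lceil2(N/s)^2\rceil$, and cut $[r]$ into consecutive intervals of size $m$. The remainder has fewer than $m\le3c^3r^2/N\le r/4$ elements.

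A resolved interval has logarithmic width above $\sqrt{m/N}$, and the total width is bounded. The resolved intervals therefore contain at most $K\sqrt{Nm}\le Kc^{3/2}r\le r/4$ layers. Every other layer outside the remainder has $s\sqrt{m_k(N)}>N$, and so $n_k^*\ge N$.

(c) For $N\ge Kq$, an interval $\{i,\dots,j\}$ with $j\ge2i$ is resolved. Any other interval of size $m$ containing $k$ has logarithmic width of order $(m-1)/k$. Thus $m_k(N)\asymp1+k^2/N$, and the claim follows as in (a). ∎
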